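# Limits of Matrix-Free Augmented Lagrangian Functions: Degenerate Constraints and Too Few Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact augmented Lagrangian of Di Pillo, Liuzzi, Lucidi and Palagi for $m$ two-sided constraints is evaluated with two Jacobian–vector products. It uses $m$ multipliers and assumes linearly independent active gradients. We prove lower bounds that concern both requirements.

Consider any merit function equal to the objective plus a term computed from arbitrarily many auxiliary variables and from the constraint values and the derivatives at the current point, with the Jacobian entering through at most $m/2-2$ products. Suppose that it is differentiable and exact on regular problems. Then, in dimension $n>m$, exactness fails for arbitrarily small penalty parameters on some $C^\infty$ problem that satisfies the Mangasarian–Fromovitz condition and has at most one linear relation among its constraint gradients. On a compact family of such linear programs, approximating the optimal value within $\delta$ forces a gradient Lipschitz constant of order $1/\delta$.

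A similar ill-conditioning is forced on regular quadratic programs if the gradient is computed continuously with $q<n-m$ products and there are at most $m-2q-4$ auxiliary variables. We determine the exact exponential rate at which more products relieve it.

**Keywords:** nonlinear programming, exact augmented Lagrangian, constraint qualifications, ill-conditioning, matrix–vector complexity

## 1. Introduction and assumptions

We study the nonlinear program

$$\min f(x)\quad\text{subject to}\quad l\le g(x)\le u, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are of class $C^\infty$ and $l_i<u_i$ for all $i$. Its optimal value is $v(\mathrm P)$ and its Lagrangian is $L(x,\lambda)=f(x)+\lambda^\top g(x)$. The $n\times m$ matrix of constraint gradients is $\nabla g(x)$.

An exact augmented Lagrangian replaces (P) by one unconstrained minimization of a differentiable function of $(x,\lambda)$; see [3, 7, 9]. Di Pillo, Liuzzi, Lucidi and Palagi [8] constructed such a function, $L_b$, with $m$ multipliers instead of $2m$. The differentiable exact penalty functions of [11–13] solve a linear system at each evaluation, whereas $L_b$ only multiplies two vectors by $\nabla g(x)$ or its transpose. This makes it attractive when $m$ is large. We ask whether a function of comparable cost can work under a weaker regularity assumption, or with fewer multipliers.

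We shall refer to three assumptions.

**Assumption A1.** The function $f$ is coercive and a feasible point is known.

**Assumption A2.** At each feasible point the gradients of the active constraints are linearly independent.

**Assumption A3.** At each feasible point $x$:

(a) the Mangasarian–Fromovitz condition holds, that is, some direction $d$ satisfies $\nabla g_i(x)^\top d<0$ when $g_i(x)=u_i$ and $\nabla g_i(x)^\top d>0$ when $g_i(x)=l_i$;

(b) the linear relations among the active gradients form a space of dimension at most one.

Under A1 and A2, the function $L_b$ is exact for all small values of its penalty parameter [8, Propositions 3.1 and 6.4]. The more recent theory in [10] also rests on a form of A2. Nondifferentiable penalty functions need only A3(a); see [5]. Assumption A3 is a small step from A2 toward that condition.

Our results are as follows. The classes of functions are defined in Section 2.

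- No formula with at most $m/2-2$ Jacobian products is differentiable and exact for all problems satisfying A1 and A3 with $n>m$. This holds for any number of auxiliary variables, and even if the threshold for the penalty parameter depends on the problem (Theorem 4.3).
- On a compact family of linear programs satisfying A3, the number of products needed for differentiability and exactness with a common parameter is of order $m$ (Theorem 4.2). With at most $m/2-2$ products, accuracy $\delta$ in the optimal value requires a gradient Lipschitz constant of order $1/\delta$, as for the quadratic penalty function (Theorem 4.4).
- On a family of quadratic programs satisfying A1 and A2, suppose that the gradient is computed continuously with $q<n-m$ products and at most $m-2q-4$ auxiliary variables. Then accuracy $\delta$ in the solution requires a condition number of order $\rho^{q/2}/\delta$. Here $\rho=(\kappa-1)/(\kappa+1)$, where $\kappa$ bounds the condition number of the Jacobian. For large $q$ this is sharp up to a factor depending only on $\kappa$ (Theorem 5.1 and Proposition 5.3).

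The classical negative results concern particular constructions. Bertsekas [2] showed that exact penalties built from constraint values alone are in general nondifferentiable. Murray [16] described the ill-conditioning of the usual penalty and barrier functions. Lower bounds on the number of variables are known for splitting methods that combine their oracle outputs linearly [1, 14, 19].

Lower bounds on the number of matrix–vector products are known for linear systems [4, 6, 17] and for linearly constrained problems [18]. They do not apply directly here, because at a minimizer the auxiliary variables may contain any information about the problem, including its solution. We do borrow two tools from that literature: the resisting oracle of Nemirovsky and Yudin [17], and the conditioning of a Gaussian matrix on adaptive queries [4, 20]. The use of topology to limit what a few real variables can convey goes back at least to Mount and Reiter [15].

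All norms are Euclidean or spectral. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$, and $\mathbf 1$ is the vector of ones. After an affine change of each $g_i$ we may, and do, take $l=-\mathbf 1$ and $u=0$. The projection onto the box $[l,u]$ is $\Pi$. We put $r=m-1$ and $e=\mathbf 1/\sqrt m$, and we fix an $m\times r$ matrix $Q$ whose columns are an orthonormal basis of $e^\perp$.

## 2. The merit functions and the test problems

In this section we make precise what a matrix-free merit function is. We also introduce the problems on which it will be tested.

### Merit formulas

The function of [8] is

$$L_b=f+\lambda^\top\gamma+\frac{\|\gamma\|^2}{2\tilde\epsilon}+\|\nabla g^\top\nabla_xL+D^2\lambda\|^2,$$

where $\tilde\epsilon=\epsilon/(1+\|\lambda\|^2)$, $\gamma=g-\Pi(g+\tilde\epsilon\lambda)$, and $D$ is diagonal with entries $(g_i-l_i)(g_i-u_i)$. We retain only the way in which it accesses the problem.

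**Definition 2.1.** Fix $n$, $m$ and a set $\mathcal Y$. A *merit formula with $q$ products* assigns to each problem (P) a function

$$\Phi(x,y;\epsilon)=f(x)+\Psi,\qquad x\in\mathbb R^n,\ y\in\mathcal Y,\ \epsilon>0.$$

Here $\Psi\in\mathbb R\cup\{+\infty\}$ is the output of a procedure, the same for all problems, which

(a) receives $y$, $\epsilon$, $g(x)$, $\nabla f(x)$, and all derivatives of $f$ and $g$ of order at least two at $x$;

(b) obtains, one after another, $q$ products of the form $\nabla g(x)^\top v$ or $\nabla g(x)w$.

For fixed inputs (a), the type and the vector of each product are Borel functions of the earlier answers.

There is no limit on the size of $\mathcal Y$ or on the amount of arithmetic, and $\Psi$ need not be continuous in its inputs. Apart from the access to the Jacobian, the restrictions are that $x$ enters only through the data at $x$ and that $f(x)$ enters additively. The function $L_b$ has $q=2$. A formula that uses the whole Jacobian has $q=m$.

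**Definition 2.2.** Let a problem (P) and a value of $\epsilon$ be given.

(a) $\Phi$ is *smooth* if, for every $y$, the function $\Phi(\cdot,y;\epsilon)$ is differentiable at each feasible point where it is finite.

(b) $\Phi$ is *exact* if $\inf\Phi(\cdot,\cdot;\epsilon)=v(\mathrm P)$ and the infimum is attained at some $(x,y)$ in which $x$ solves (P).

These properties are weaker than those proved for $L_b$ in [8]. In particular, they say nothing about stationary points.

### A family of possibly degenerate problems

Let $n\ge m\ge4$ and write $x=(\xi,\tau,s)\in\mathbb R^r\times\mathbb R\times\mathbb R^{n-m}$. Fix a function $\chi$ of one of two kinds. Either $\chi\equiv0$, or $\chi$ is a nonnegative convex $C^\infty$ function of superlinear growth whose zero set is the closed unit ball. Consider

$$\min\ \tau+\chi(x)\quad\text{subject to}\quad-\mathbf 1\le Q(B\xi+\beta)-\tau e\le0. \tag{P$(B,\beta)$}$$

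The compact family $\mathcal C$ consists of these problems with $\|\beta\|\le1/4$ and with $B$ in

$$\mathcal B=\{B\in\mathbb R^{r\times r}:\ \sigma_1(B)\le3,\ \sigma_{r-1}(B)\ge1/2\}.$$

The first choice of $\chi$ gives linear programs, and the second gives problems satisfying A1. We write $\Phi_{B,\beta}$ for the merit function of $\mathrm P(B,\beta)$.

### A family of regular problems

Let $n>m$ and $\kappa>1$, and now write $x=(\xi,\tau)\in\mathbb R^{n-1}\times\mathbb R$. Let $c$ be the first coordinate vector of $\mathbb R^{n-1}$. Let $\mathcal A_\kappa$ be the set of $r\times(n-1)$ matrices whose $r$ singular values lie in $[1,\kappa]$. For $A\in\mathcal A_\kappa$ consider

$$\min\ \tfrac12\|\xi-c\|^2+\tfrac12(\tau+2\sqrt m)^2\quad\text{subject to}\quad-\mathbf 1\le QA\xi-\tau e\le0. \tag{R$(A)$}$$

For this family we count the products needed to compute a gradient, or one step of an iteration.

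**Definition 2.3.** A *continuous procedure with $q$ products* receives $z=(x,y)\in\mathbb R^n\times\mathbb R^p$ and $g(x)$. It then obtains $q$ products as in Definition 2.1(b), whose types are fixed in advance. Each vector to be multiplied, and the output, is an everywhere defined continuous function of $z$, $g(x)$ and the earlier answers. These functions do not depend on $A$.

For example, the gradient of the quadratic penalty function is computed with $q=1$, and that of $L_b$ with $q=5$.

## 3. Preliminary properties

In this section we record the elementary properties of the two families and state two lemmas on matrix–vector products. Put

$$d(B,\beta)=\frac{\operatorname{dist}(\beta,\operatorname{range}B)}{\sqrt m}.$$

**Proposition 3.1.** *Let $B\in\mathcal B$ and $\|\beta\|\le1/4$.*

(a) *The optimal value of $\mathrm P(B,\beta)$ is at least $d(B,\beta)$.*

(b) *The optimal value of $\mathrm P(B,0)$ is $0$. If $B$ is invertible, every solution has $\xi=0$, $\tau=0$ and $\chi(x)=0$.*

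(c) *$\mathrm P(B,\beta)$ satisfies A3, and it satisfies A2 if $B$ is invertible.*

**Proof:** At a feasible point $g\le0$, so

$$\|B\xi+\beta\|\le\|g\|\le-\mathbf 1^\top g=\sqrt m\,\tau. \tag{1}$$

This gives (a). It also gives (b), since the origin is feasible when $\beta=0$.

At the point $(0,\sqrt m/2,s)$ all components of $g$ lie in $[-3/4,-1/4]$. As $g$ is affine in $(\xi,\tau)$, the direction from a feasible point $(\xi,\tau,s)$ to this point satisfies A3(a). Finally, the Jacobian $[\,QB,\ -e,\ 0\,]$ has rank $1+\operatorname{rank}B\ge m-1$. This proves (c). □

**Proposition 3.2.** *Problem $\mathrm R(A)$ satisfies A1 and A2, and the singular values of its Jacobian lie in $[1,\kappa]$. Its solution is $x_A=(\xi_A,0)$, where $\xi_A$ is the projection of $c$ onto $\ker A$. At $x_A$ all constraints are active, with multipliers at least $1$.*

**Proof:** The origin is feasible, $f$ is strongly convex, and $\nabla g^\top\nabla g=QAA^\top Q^\top+ee^\top$. Write $c-\xi_A=A^\top\nu$, so that $\|\nu\|\le1$. Then $g(x_A)=0=u$, and $\lambda=2\cdot\mathbf 1+Q\nu\ge\mathbf 1$ satisfies $\nabla_xL(x_A,\lambda)=0$. □

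In both families, one product with the Jacobian amounts to one product with $B$ or $A$, or with its transpose. The first lemma says that such products cannot distinguish a well-conditioned matrix from a singular one whose range misses a prescribed vector.

**Lemma 3.3.** *For each $r\ge2$ there is $\eta=\eta(r)\in(0,1]$ with the following property. Let $V_0,W_0$ be subspaces of $\mathbb R^r$, let $h\perp V_0$ be a unit vector, and suppose that*

$$\dim V_0+\dim W_0+q\le r-2.$$

*There is a random matrix $B$, with $Bv=v$ on $V_0$ and $B^\top w=w$ on $W_0$, such that for every Borel procedure making $q$ products with $B$ or $B^\top$ the following holds on an event of probability at least $1/2$. We have $\|B-I\|\le1/2$, and there is $B'\in\mathcal B$ such that*

(a) *$B'$ gives the procedure the same answers as $B$, and $B'v=v$ on $V_0$;*

(b) $\operatorname{dist}(h,\operatorname{range}B')\ge\eta$.

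The proof is in Appendix A.1. It matters that the distribution of $B$ does not depend on the procedure.

The second lemma says that a few auxiliary variables, if they depend continuously on the problem, do not help a procedure to recognize the solution. Put

$$\rho=\frac{\kappa-1}{\kappa+1},\qquad\vartheta_q=\sqrt{1-\rho^2}\;\rho^{\lceil q/2\rceil}.$$

**Lemma 3.4.** *Let $p+2q\le m-4$ and $q<n-m$. Fix a continuous procedure with $q$ products and a continuous map $Y:\mathcal A_\kappa\to\mathbb R^p$. There are $A,A'\in\mathcal A_\kappa$ such that $x_A=0$, $\|x_{A'}\|\ge\vartheta_q$, and the procedure has the same output at $z=(0,Y(A))$ for $\mathrm R(A)$ and for $\mathrm R(A')$.*

The proof is in Appendix A.2.

## 4. Analysis of degenerate problems

In this section $\Phi$ is a merit formula with $q$ products and an arbitrary set $\mathcal Y$.

The argument runs as follows. Move a distance $t$ away from the solution of a regular problem. A smooth exact function rises only by $o(t)$. But the information available at the new point is also consistent with a degenerate problem whose optimal value is higher by a fixed multiple of $t$.

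**Proposition 4.1.** *Let $n\ge m$ and $q\le m/2-2$, and fix $\epsilon$. Suppose that $\Phi$ is exact for $\mathrm P(I,0)$ and smooth for $\mathrm P(B,0)$ whenever $\|B-I\|\le1/2$. Then for every $t_0\in(0,1/4]$ there are $B\in\mathcal B$, $\beta$ with $\|\beta\|\le t_0$, and $\bar y\in\mathcal Y$ such that*

$$\Phi_{B,\beta}(0,\bar y;\epsilon)<d(B,\beta). \tag{2}$$

**Proof:** By exactness, $\Phi_{I,0}(\bar x,\bar y;\epsilon)=0$ for some solution $\bar x$ and some $\bar y$. By Proposition 3.1(b), $f$, $g$ and all their derivatives have the same values at $\bar x$ as at the origin. Hence the function

$$\psi(B,\beta)=\Phi_{B,\beta}(0,\bar y;\epsilon)$$

satisfies $\psi(I,0)=0$. For fixed $\beta$, the inputs in Definition 2.1(a) do not depend on $B$. Thus $\psi(B,\beta)$ is the output of a procedure making $q$ products with $B$ or $B^\top$.

Suppose, by contradiction, that

$$\psi(B,\beta)\ge d(B,\beta)\qquad\text{for all }B\in\mathcal B,\ \|\beta\|\le t_0. \tag{3}$$

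In the computation of $\psi(I,0)$, let $V_0$ be the span of the vectors multiplied by the matrix, and let $W_0$ be the span of those multiplied by its transpose. Then

$$\dim V_0+\dim W_0+q\le2q\le r-2.$$

Choose a unit vector $h\perp V_0$, and let $B$ be the random matrix of Lemma 3.3. At $\beta=0$ it gives the same answers as $I$, so $\psi(B,0)=0$.

Consider any realization with $\|B-I\|\le1/2$, and let $|t|<1/2$. The data of $\mathrm P(B,0)$ at $(tB^{-1}h,0,0)$ coincide with those of $\mathrm P(B,th)$ at the origin. Therefore

$$\psi(B,th)=\Phi_{B,0}\big((tB^{-1}h,0,0),\bar y;\epsilon\big).$$

By smoothness this function of $t$ is differentiable at $0$, and by (3) it has a local minimum there. So, for each such realization,

$$\psi(B,th)=o(t)\qquad\text{as }t\to0. \tag{4}$$

Now let $j\ge1/t_0$ be an integer, and apply Lemma 3.3 to the procedure that computes $\psi(\cdot,h/j)$. On an event $E_j$ of probability at least $1/2$ we have $\|B-I\|\le1/2$ and, by (3),

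$$\psi(B,h/j)=\psi(B',h/j)\ge d(B',h/j)\ge\frac{\eta}{j\sqrt m}.$$

The events $\bigcup_{j\ge i}E_j$ decrease with $i$, and each has probability at least $1/2$. Hence some realization belongs to infinitely many $E_j$. This contradicts (4). □

Propositions 3.1(a) and 4.1 give at once the following result.

**Theorem 4.2.** *Let $n\ge m$ and $q\le m/2-2$. There is no value of $\epsilon$ for which $\Phi$ is smooth and exact for all problems in $\mathcal C$.*

Two examples, both with $\chi\equiv0$, show what is responsible for this.

First, one product suffices on the part of $\mathcal C$ where also $\sigma_r(B)\ge1/2$. Take $\gamma=g-\Pi(g+\epsilon\lambda)$ and the following function, of a type considered in [3]:

$$\Phi=f+\lambda^\top\gamma+\frac{\|\gamma\|^2}{2\epsilon}+\|\nabla_xL\|^2 .$$

Here $f=-e^\top g$. Hence $f+e^\top\gamma\ge0$ and $\|\nabla_xL\|\ge\|\lambda-e\|/2$. For $\epsilon\le1/2$ it follows that

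$$\Phi\ge(\lambda-e)^\top\gamma+\|\gamma\|^2+\tfrac14\|\lambda-e\|^2\ge0=v(\mathrm P),$$

with equality at a solution when $\lambda=e$.

Second, $m$ products suffice on all of $\mathcal C$. They determine the linear program relative to the current point, so one can return $v(\mathrm P)$ plus the squared distance from $x$ to the solution set. Thus the order $m$ in Theorem 4.2 is correct.

If $\Psi$ were required to be differentiable in $g(x)$, there would be an elementary obstruction. At a degenerate problem the optimal value has a convex kink as a function of $\beta$, and a differentiable function cannot touch it from above. The second example shows that this obstruction disappears for general formulas. What remains is the cost of finding the dependent direction.

Theorem 4.2 asks for one value of $\epsilon$ on a compact family. The usual notion of exactness lets the threshold depend on the problem, and we now show that this does not help.

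**Theorem 4.3.** *Let $n>m$ and $q\le m/2-2$. Suppose that, for each problem satisfying A1 and A2, $\Phi$ is smooth for every $\epsilon$ and exact for all sufficiently small $\epsilon$. Then there are a single problem (P) with $C^\infty$ data, satisfying A1 and A3, and a sequence $\epsilon_j\to0$, such that*

$$\inf_{x,y}\Phi(x,y;\epsilon_j)<v(\mathrm P)\qquad\text{for all }j.$$

**Proof:** Take $\chi$ of superlinear growth. The problems $\mathrm P(B,0)$ with $B$ invertible satisfy A1 and A2, so Proposition 4.1 applies for every small $\epsilon$. It gives sequences $\epsilon_j\to0$, $B_j\in\mathcal B$, $\beta_j\to0$ and $y_j$ with

$$\Phi_{B_j,\beta_j}(0,y_j;\epsilon_j)<d_j:=d(B_j,\beta_j)\le\|\beta_j\|. \tag{5}$$

Since $\mathcal B$ is compact, we may pass to a subsequence and assume that, for some $B_\infty\in\mathcal B$,

$$\|B_j-B_\infty\|+\|\beta_j\|\le2^{-j^2-2},\qquad j\ge1.$$

We place these problems side by side along the variable $s_1$. Let $\omega:\mathbb R\to[0,1]$ be a $C^\infty$ function equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Put

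$$\omega_j(s)=\omega\big(2^{j+3}(s_1-2^{-j})\big),\qquad\tilde\omega_j(s)=\omega\big(2^{j+4}(s_1-2^{-j})\big).$$

The $\omega_j$ have disjoint supports, and $\omega_j=1$ on the support of $\tilde\omega_j$. Define

$$B(s)=B_\infty+\sum_j\omega_j(s)(B_j-B_\infty),\qquad\beta(s)=\sum_j\tilde\omega_j(s)\beta_j,\qquad a(s)=\sum_j\tilde\omega_j(s)d_j .$$

The derivatives of order $i$ of the $j$th terms are $O(2^{i(j+4)-j^2})$, so these functions are $C^\infty$. Let (P) be the problem with

$$f(x)=\tau-a(s)+\chi(x),\qquad g(x)=Q\big(B(s)\xi+\beta(s)\big)-\tau e .$$

The origin is feasible and $f$ is coercive, so A1 holds. For every $s$ we have $\|\beta(s)\|\le1/8$ and $\sigma_{r-1}(B(s))\ge3/8$. The proof of Proposition 3.1(c), with $s$ held fixed, then gives A3.

On the support of $\tilde\omega_j$ we have $d(B(s),\beta(s))=\tilde\omega_j(s)d_j=a(s)$. Outside these supports both sides vanish. By (1), every feasible point therefore satisfies $\tau\ge a(s)$. Hence $v(\mathrm P)=0$, attained at the origin.

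Let $x^j$ be the point with $s_1=2^{-j}$ and all other coordinates zero. Near $x^j$, problem (P) is a translate of $\mathrm P(B_j,\beta_j)$ near the origin, with the objective lowered by the constant $d_j$. By Definition 2.1 and (5),

$$\Phi(x^j,y_j;\epsilon_j)=\Phi_{B_j,\beta_j}(0,y_j;\epsilon_j)-d_j<0=v(\mathrm P).\qquad\square$$

Suppose in addition that $\Phi$ equals $f$ at KKT pairs, as $L_b$ does. Then, for this problem and these parameters, no KKT pair is a global minimizer of $\Phi$.

We next give up exactness and ask only for an approximation of the optimal value.

**Theorem 4.4.** *Let $n\ge m$, $q\le m/2-2$ and $\chi\equiv0$, and fix $\epsilon$ and $M>0$. Suppose that, for every problem in $\mathcal C$,*

(a) $|\inf\Phi(\cdot,\cdot;\epsilon)-v(\mathrm P)|\le\delta$;

(b) *for every $y$, the function $\Phi(\cdot,y;\epsilon)$ is finite and has an $M$-Lipschitz gradient.*

*Then, with $\eta=\eta(m-1)$ as in Lemma 3.3,*

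$$\delta\ge\frac{\eta^2}{64m}\,\min\{1,1/M\}.$$

**Proof:** We omit $\epsilon$ from the notation. Fix $\delta'>\delta$ and $t\in(0,1/4]$. Choose $\hat x=(\hat\xi,\hat\tau,\hat s)$ and $\hat y$ with $\Phi_{I,0}(\hat x,\hat y)\le\delta'$. Define $V_0$ and $W_0$ from the products made in this evaluation, as in Proposition 4.1, and add $\hat\xi$ to $V_0$. Then

$$\dim V_0+\dim W_0+q\le2q+1\le r-2.$$

Choose a unit vector $h\perp V_0$.

For matrices with $B\hat\xi=\hat\xi$, the inputs used to compute $\Phi_{B,th}(\hat x,\hat y)$ do not depend on $B$. Apply Lemma 3.3 to this computation, and take one pair $B,B'$ that it provides. Put

$$\phi(t')=\Phi_{B,0}\big(\hat x+t'(B^{-1}h,0,0),\hat y\big)=\Phi_{B,t'h}(\hat x,\hat y),\qquad\eta'=\eta/\sqrt m .$$

By the choice of $V_0$ and $W_0$, we have $\phi(0)=\Phi_{I,0}(\hat x,\hat y)\le\delta'$. By (a) and Proposition 3.1,

$$\phi(-t)\ge-\delta,\qquad\phi(t)=\Phi_{B',th}(\hat x,\hat y)\ge\eta't-\delta .$$

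Since $\|B^{-1}h\|\le2$, condition (b) gives $\phi(t)+\phi(-t)-2\phi(0)\le4Mt^2$. Letting $\delta'\downarrow\delta$, we obtain

$$\eta't-4\delta\le4Mt^2.$$

For $t=\min\{1/4,\eta'/(8M)\}$ this yields $\delta\ge\eta't/8$. The assertion follows because $\eta'\le1$. □

The order $1/M$ is attained by the quadratic penalty function $f+\operatorname{dist}(g,[l,u])^2/(2\epsilon)$, whose value needs no products and no multipliers. It has $M\le9/\epsilon$. The strictly feasible point in the proof of Proposition 3.1 bounds the norms of the KKT multipliers by $2\sqrt m$, so that $\delta\le2m\epsilon$. Thus, on $\mathcal C$ and for fixed $m$, auxiliary variables can improve only the constant in this trade-off.

## 5. Analysis of functions with few multipliers

In this section A2 holds, and we limit the number $p$ of auxiliary variables instead. The merit function need not be exact, and its minimum value plays no role.

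**Theorem 5.1.** *Let $p+2q\le m-4$ and $q<n-m$. For each $A\in\mathcal A_\kappa$, let $\Phi_A:\mathbb R^{n+p}\to\mathbb R$ be a differentiable function with a nonempty set $Z_A$ of minimizers. Suppose that $\nabla\Phi_A$ is computed by a continuous procedure with $q$ products. Suppose also that there are constants $M,\mu>0$ and $\delta\ge0$ such that, for all $A$,*

(a) *$\nabla\Phi_A$ is $M$-Lipschitz;*

(b) *$\|\nabla\Phi_A(z)\|\ge\mu\operatorname{dist}(z,Z_A)$ for all $z$;*

(c) *$\|x-x_A\|\le\delta$ for all $(x,y)\in Z_A$.*

*Then*

$$\Big(\frac M\mu+1\Big)\,\delta\ \ge\ \sqrt{1-\rho^2}\;\rho^{\lceil q/2\rceil}. \tag{6}$$

Condition (b) holds when $\Phi_A$ is $\mu$-strongly convex, and then $M/\mu$ is the usual condition number. Convexity is not assumed, and the variables $y$ may be scaled in any way.

**Proof:** We first select a minimizer continuously. Let $z^0=0$ and $z^{i+1}=z^i-\nabla\Phi_A(z^i)/M$. Each $z^i$ is a continuous function of $A$. Put $\Delta_i=\Phi_A(z^i)-\min\Phi_A$. By (a) and (b),

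$$\Delta_i\le\frac M{2\mu^2}\|\nabla\Phi_A(z^i)\|^2,\qquad\Delta_{i+1}\le\Delta_i-\frac1{2M}\|\nabla\Phi_A(z^i)\|^2 .$$

Therefore $\Delta_{i+1}\le(1-\mu^2/M^2)\Delta_i$ and $\|z^{i+1}-z^i\|\le(2\Delta_i/M)^{1/2}$. The first displayed inequality also bounds $\Delta_0$ on the compact set $\mathcal A_\kappa$. So the $z^i$ converge uniformly to a continuous map $A\mapsto(X(A),Y(A))\in Z_A$.

Apply Lemma 3.4 to $Y$, and put $z=(0,Y(A))$. Since $x_A=0$, conditions (a) and (c) give

$$\|\nabla\Phi_A(z)\|\le M\|X(A)\|\le M\delta .$$

Since $\|x_{A'}\|\ge\vartheta_q$, conditions (b) and (c) give

$$\|\nabla\Phi_{A'}(z)\|\ge\mu(\vartheta_q-\delta).$$

The two gradients are equal, and (6) follows. □

The same proof applies to iterations that do not come from a merit function.

**Corollary 5.2.** *Let $p+2q\le m-4$ and $q<n-m$, and let the maps $T_A:\mathbb R^{n+p}\to\mathbb R^{n+p}$ be computed by a continuous procedure with $q$ products. Suppose that, for every $A\in\mathcal A_\kappa$, the map $T_A$ is a contraction with factor $1-\mu$, and the $x$-component of its fixed point is within $\delta$ of $x_A$. Then $(2/\mu+1)\delta\ge\vartheta_q$.*

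**Proof:** The fixed point $z_A$ depends continuously on $A$. The map $z\mapsto z-T_A(z)$ is $2$-Lipschitz, and its norm is at least $\mu\|z-z_A\|$. Use this map in place of the gradient in the second part of the preceding proof. □

The next result shows that the powers of $\delta$ and $\rho$ in (6) are correct for this family. They are attained with no auxiliary variables at all.

**Proposition 5.3.** *Let $j=\lfloor q/2\rfloor$ satisfy $\rho^j\le1/4$. For arbitrarily small $\delta>0$ there are functions $\Phi_A$ with $p=0$, whose gradients are computed by a continuous procedure with $q$ products, that satisfy (a)–(c) of Theorem 5.1 and*

$$(M/\mu+1)\,\delta\le12\rho^j.$$

**Proof:** Let $\pi$ be the Chebyshev polynomial of degree $j$ for the interval $[1,\kappa^2]$, normalized by $\pi(0)=1$. On that interval $|\pi|\le\alpha:=2\rho^j\le1/2$. Put $S=\pi(A^\top A)$ and, for $t>0$,

$$\Phi_A(\xi,\tau)=\frac{1+t}2\|\xi\|^2-\frac t2\,\xi^\top S\xi-c^\top S\xi+\frac12\tau^2 .$$

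The gradient with respect to $\xi$ is $(1+t)\xi-S(t\xi+c)$, which takes $2j$ products. The eigenvalues of the Hessian lie between $\mu=1$ and $M=1+t(1+\alpha)$.

The minimizer has $\tau=0$, and its component in $\ker A$ is $\xi_A$. Its remaining component has norm at most $\delta=\alpha/(1+t(1-\alpha))$. Hence

$$(M+1)\delta\le\frac{2\alpha(1+\alpha)}{1-\alpha}\le6\alpha,$$

and $\delta\to0$ as $t\to\infty$. □

With $p=m-1$ the trade-off disappears. The function

$$\tfrac12\|\xi-c+A^\top y\|^2+\tfrac12\|A\xi\|^2+\tfrac12\tau^2$$

has $\delta=0$, and its gradient takes three products. The eigenvalues of its Hessian are $1$ and $\frac14\big(1\pm\sqrt{1+4\sigma_i(A)^2}\big)^2$, so $M/\mu\le3(\kappa+1)^2$.

Some questions remain open. The least number of products for which Theorem 4.2 fails, with $\chi\equiv0$, is only located between about $m/2$ and $m$. The problem constructed in Theorem 4.3 is $C^\infty$ but not analytic. Our results also do not exclude matrix-free exactness under A3 together with further conditions, such as constant rank or second order conditions.

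## A. Appendix

### A.1. Proof of Lemma 3.3

Let $Z$ be an $r\times r$ matrix of independent standard normal entries. Choose $\sigma=\sigma(r)\in(0,1]$ so that $\sigma\|Z\|\le1/2$ with probability at least $3/4$. Writing $P_E$ for the orthogonal projector onto a subspace $E$, set

$$B=I+\sigma P_{W_0^\perp}ZP_{V_0^\perp}.$$

Then $Bv=v$ on $V_0$ and $B^\top w=w$ on $W_0$.

Fix a procedure. Let $V_j$ be spanned by $V_0$ and the vectors multiplied by $B$ in the first $j$ products. Define $W_j$ in the same way from $W_0$ and $B^\top$. The first $j$ answers determine $B$ on $V_j$ and $B^\top$ on $W_j$.

Conditionally on these answers, the block $P_{W_j^\perp}ZP_{V_j^\perp}$ still has independent standard normal entries in orthonormal bases of $W_j^\perp$ and $V_j^\perp$. This follows by induction. Indeed, the next vector is determined by the earlier answers. If it is not already in the relevant span, its normalized orthogonal component can be taken as a basis vector. The answer then reveals exactly one column or one row of the block, and the other entries are independent of it.

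Put $\delta_j=\operatorname{dist}(h,BV_j)$, so that $\delta_0=1$. This number changes only at steps where $V_j=V_{j-1}\oplus\operatorname{span}\{v\}$ for a unit vector $v\perp V_{j-1}$. At such a step choose, as a Borel function of the earlier answers, a unit vector

$$w\perp W_{j-1}+BV_{j-1}+\operatorname{span}\{h\}.$$

This is possible by the dimension hypothesis. Conditionally on the earlier answers, $\zeta_j=w^\top Bv$ is normal with variance $\sigma^2$. With $\alpha=\sigma/(4r)$, the probability that $|\zeta_j|<\alpha$ is therefore at most $1/(4r)$. So, with probability at least $1/2$, we have $\|B-I\|\le1/2$ and $|\zeta_j|\ge\alpha$ at all these steps. We work on this event.

Consider such a step, and assume inductively that $\delta_{j-1}>0$. Let $h'$ and $b$ be the projections of $h$ and $Bv$ onto $(BV_{j-1})^\perp$. Then $w\perp h'$, $w^\top b=\zeta_j$ and $\|b\|\le3/2$. The sine of the angle between $h'$ and $b$ is thus at least $2\alpha/3$, and

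$$\delta_j=\operatorname{dist}(h',\operatorname{span}\{b\})\ge\frac{2\alpha}3\,\delta_{j-1}.$$

It follows that $\delta_q\ge(2\alpha/3)^r$.

Let $a$ be the normalized projection of $h$ onto $(BV_q)^\perp$. Choose a unit vector $w$ orthogonal to $W_q+BV_q+\operatorname{span}\{h\}$, a space of dimension at most $r-1$. Then $w\perp a$. Define

$$B'=\big(I-w(w+a)^\top\big)B .$$

Since $w+a\perp BV_q$, we have $B'=B$ on $V_q$. Since $w\perp W_q$, we have $B'^\top=B^\top$ on $W_q$. This proves (a).

The first factor of $B'$ sends $w$ to $0$ and $a$ to $a-w$, and it fixes $\{w,a\}^\perp$. Its singular values are $\sqrt2,1,\dots,1,0$. Hence $\sigma_1(B')\le3\sqrt2/2<3$ and $\sigma_{r-1}(B')\ge1/2$, so $B'\in\mathcal B$. Finally, $(w+a)^\top B'=0$, and therefore

$$\operatorname{dist}(h,\operatorname{range}B')\ge\frac{(w+a)^\top h}{\sqrt2}=\frac{\delta_q}{\sqrt2}.$$

This proves (b) with $\eta=(2\alpha/3)^r/\sqrt2$. □

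### A.2. Proof of Lemma 3.4

Put $a=(\kappa+1)/2$, $b=(\kappa-1)/2$, $j=\lceil q/2\rceil$ and $k=2j+2$. Then

$$\rho=b/a,\qquad q+2\le k\le q+3,\qquad r\ge p+2q+3.$$

We identify $\mathbb R^r$ with the span of the first $r$ coordinate vectors of $\mathbb R^{n-1}$.

A *frame* is an orthonormal system $w=(w_1,\dots,w_k)$ in $\mathbb R^r$ with $w_1=c$. Set $w_0=w_{k+1}=0$. Define a symmetric matrix $T=T(w)$ by

$$Tw_{2i-1}=bw_{2i-2}+aw_{2i},\qquad Tw_{2i}=aw_{2i-1}+bw_{2i+1},\qquad i=1,\dots,j+1,$$

and let $T$ be the identity on the orthogonal complement of the frame. On the span of the frame, $T=aT_1+bT_2$, where $T_1$ is an isometry and $\|T_2\|\le1$. So the singular values of $T$ lie in $[a-b,a+b]=[1,\kappa]$. The matrix $A(w)=[\,T\ \ 0\,]$ thus belongs to $\mathcal A_\kappa$. Its kernel is orthogonal to $c$, so $x_{A(w)}=0$.

A product with $A(w)$ or its transpose is determined by $Ts$, where $s$ is the $\mathbb R^r$-component of the vector multiplied. We call $s$ the *query*. At $x=0$ we have $g(x)=0$, so the queries depend only on $y$ and on the earlier answers. Let $K\subset\mathbb R^p$ be a closed cube containing $Y(\mathcal A_\kappa)$.

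*Step 1: a frame that depends continuously on $y$.* Fix $\alpha>0$. We construct continuous maps $w_2,\dots,w_k$ and $\tilde s_1,\dots,\tilde s_q$ on $K$ such that $w(y)$ is a frame and

$$w_i\perp\tilde s_t\qquad\text{whenever }i>t. \tag{7}$$

Let $1\le t\le q$. Suppose that $w_1,\dots,w_t$ and $\tilde s_1,\dots,\tilde s_{t-1}$ have been constructed and are linearly independent at each $y$. Suppose also that the first $t-1$ queries have received answers that are continuous in $y$. The procedure then produces a continuous query $s_t(y)$.

The orthogonal complement of these $2t-1$ vectors is a vector bundle over $K$ of rank $r-2t+1>p$. Since $K$ is contractible, this bundle has a continuous orthonormal basis. In that basis, the component of $s_t$ in the bundle is a continuous map $K\to\mathbb R^{r-2t+1}$. Approximate it by a smooth map, whose image has measure zero, and add a small constant so that the result never vanishes. In this way we obtain a continuous $\tilde s_t$ with $\|\tilde s_t-s_t\|\le\alpha$ that is everywhere independent of the previous $2t-1$ vectors.

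The orthogonal complement of the $2t$ vectors now at hand is again a trivial bundle of positive rank. Let $w_{t+1}$ be a continuous unit section of it. We answer the query as though $Ts_t$ were

$$\tilde s_t+\sum_{i\le t}(w_i^\top\tilde s_t)(Tw_i-w_i). \tag{8}$$

This expression involves only $\tilde s_t$ and $w_1,\dots,w_{t+1}$.

After step $q$, choose the remaining one or two frame vectors orthogonal to all previous vectors. This is possible because $r\ge2q+3$. Then (7) holds, and it shows that (8) equals $T(w(y))\tilde s_t(y)$.

*Step 2: a fixed point.* By Brouwer's theorem, the continuous map $y\mapsto Y(A(w(y)))$ has a fixed point $y_\alpha\in K$. Let $\alpha\to0$ along a sequence for which $y_\alpha$ and its frame converge, to $y$ and $w$. Put $A=A(w)$, so that $y=Y(A)$.

The procedure is continuous and $\|\tilde s_t-s_t\|\le\alpha$. By induction on $t$, the queries and answers of Step 1 at $y_\alpha$ therefore converge to those of the true run for $\mathrm R(A)$ at $(0,y)$. By (7), the queries $s_1,\dots,s_q$ of the true run satisfy $w_i\perp s_t$ for $i>t$. In particular, they are all orthogonal to $w_{k-1}$ and $w_k$.

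*Step 3: the second matrix.* The orthogonal complement of $\mathbb R^r$ in $\mathbb R^{n-1}$ has dimension $n-m>q$. So it contains a unit vector $w'$ orthogonal to every vector that the true run multiplies by $A$. Set

$$A'=A+a\,w_k(w'-w_{k-1})^\top .$$

By Step 2 and the choice of $w'$, the matrix $A'$ gives the same answers as $A$. Hence the output at $(0,y)$ is the same.

Passing from $A^\top$ to $A'^\top$ changes only the image of $w_k$, from $aw_{k-1}$ to $aw'$. On the span of the frame, $A'^\top$ is therefore still $a$ times an isometry plus $bT_2$. The image of this span remains orthogonal to the complement of the frame in $\mathbb R^r$, on which $A'^\top$ is the identity. Thus $A'\in\mathcal A_\kappa$.

Finally, let

$$h=\sum_{i=0}^j(-1/\rho)^i\,w_{2i+1}.$$

This vector is orthogonal to $A'^\top w_{2i}=aw_{2i-1}+bw_{2i+1}$ for $1\le i\le j$, and to $A'^\top w_k=aw'$. It is also orthogonal to the images of the odd-numbered frame vectors and of the complement of the frame. So $h\in\ker A'$. Since $c^\top h=1$ and $\|h\|^2\le\rho^{-2j}/(1-\rho^2)$, we conclude that

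$$\|x_{A'}\|\ge\frac{c^\top h}{\|h\|}\ge\sqrt{1-\rho^2}\,\rho^j=\vartheta_q .\qquad\square$$
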